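# SHARP ALGEBRAIC RATES FOR LEARNING BOUNDED OPERATORS FROM NOISY SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study prediction of a Hilbert-valued response from an infinite-dimensional input seen through white Gaussian sensor noise of variance $\nu$. With exact inputs, even Lipschitz functionals are learned only at a logarithmic rate in the sample size $m$. We show that for every $\nu>0$ the best predictor available from the sensors is learned at an algebraic rate. This holds for all bounded measurable targets and an unknown, possibly non-Gaussian input law. If the input energy beyond coordinate $k$ is $O(k^{1-\tau})$ in an exponential-moment sense, the minimax excess risk has order $\min\{1,\exp(\Theta(\nu^{-1/\tau}))\,m^{-(\tau-1)/\tau}\}$. There is no logarithmic factor: at fixed $\nu$, this is the rate for estimating one curve from $m$ noisy copies. For inputs in a Sobolev ball and small $\nu$, learning starts abruptly when $\log m$ crosses the Shannon capacity of the sensors. Knowing the input law improves the exponent to $\tau/(\tau+1)$. The estimator localizes the sample, groups Hermite moments by integer partitions, and truncates the rank of the critical groups.

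## 1 INTRODUCTION

Learning from function-valued inputs suffers from a curse of sample complexity. Over Lipschitz classes, and over classes of any finite smoothness, no estimator converges at an algebraic rate (Kovachki et al., 2024; Adcock et al., 2026). Anonymous (2026) found the sharp rate for scalar Lipschitz targets under a Gaussian law with eigenvalues of order $j^{-\tau}$. That paper also treats inputs measured by $d$ sensors with noise level $\nu$. Under a coverage condition, its minimax squared error is of order

$$[\log(m+2)]^{-(\tau+1)}+(d+1)^{-\tau}+\nu .$$

The last two terms describe a floor that no amount of data removes. Once the first term is below that floor, the formula does not say what further data achieve. For a given instrument, the remaining question is how many samples bring the learner within $\varepsilon$ of the best prediction that the instrument permits. The logarithmic term suggests a number exponential in a power of $1/\varepsilon$.

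We prove that the number is polynomial in $1/\varepsilon$, even with infinitely many sensors. The target may be discontinuous and may take values in a Hilbert space. The input law is unknown and need not be Gaussian.

**The quantitative change.** For small $\varepsilon$, the number of samples needed for squared excess risk $\varepsilon^2$ has order

$$\exp\big(\Theta(\nu^{-1/\tau})\big)\;\varepsilon^{-2\tau/(\tau-1)} .$$

The exponential factor depends on the instrument and not on the accuracy. The power of $\varepsilon$ is exact. It equals the cost of recovering a single curve of the same smoothness from repeated measurements. For Lipschitz targets we also locate the crossover between the logarithmic and algebraic regimes.

Three further results complete the picture. At constant accuracy, the exponent of the exponential factor is asymptotically the Shannon capacity of the sensors. Knowledge of the input law gives a polynomial improvement, although Anonymous (2026) shows that knowledge of a Gaussian covariance does not change the logarithmic rate. Finally, the optimal denoiser is learned at our rate without any labels.

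All these statements concern excess risk. Noise does not lower the total prediction error, and the existing lower bounds remain valid.

Section 2 discusses earlier work. Sections 3–4 give the main theorem and its ideas, and Sections 5–6 give the further results and examples. Appendices A–F contain the proofs.

## 2 Related Work

**Exact inputs.** Liu (2026) obtains sharp logarithmic rates for Lipschitz operators under Gaussian and uniform product laws, in every output dimension. Meister (2016) obtains logarithmic rates for unknown designs under an entropy condition. The logarithmic branch of Theorem 1 agrees with his rate. Algebraic rates are known under holomorphy of the target (Hoang et al., 2026) or supersmoothness of the regression function (Jirak et al., 2025). We assume no regularity of the target.

**Noisy covariates.** Recovering the latent regression function from noisy covariates is a deconvolution problem, with logarithmic rates under Gaussian noise (Fan & Truong, 1993). Guha Niyogi & Dey (2026) study that problem in Banach spaces. Delaigle et al. (2007) showed that prediction from a noisy scalar covariate can be fast when clean covariates are available for training.

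The closest work is Delaigle & Meister (2021). They estimate the density of curves contaminated by Wiener noise with a Hermite series. They obtain polynomial rates for bounded curves under a rapid-decay condition on the covariance. Our starting expansion is theirs. We treat finite smoothness and operator regression, determine the exact order in $m$, and match the order of the exponent in $\nu$. Section 4.2 explains why a fixed Hermite truncation does not suffice.

**Gaussian mixtures.** In fixed dimension $d$, mixtures are estimated at nearly parametric rates, with a logarithmic factor whose power grows with $d$ (Saha & Guntuboyina, 2020). Doss et al. (2023) use the low rank of moment tensors for mixtures with few components. Here both the dimension and the number of components are infinite.

**Borrowed tools.** Conditioning on a noisier copy of the input is the idea of stochastic localization (Eldan, 2013). The accompanying split of Gaussian noise appears in data fission (Leiner et al., 2025). The capacity threshold uses random coding and the soft-covering argument of Han & Verdú (1993).

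## 3 Problem setup and main result

Let $H=\ell^2$, in the coordinates reported by the sensors, and write $x_{\ge k}=(x_j)_{j\ge k}$. Fix $\tau>1$ and $B\ge1$. Let $\mathcal M$ be the set of laws on $H$ with

$$\mathbb E\exp\big(k^\tau\|X_{\ge k}\|^2/B\big)\le e^k\qquad(k\ge1). \tag{1}$$

No independence, centering or density is required. The class contains every law on the Sobolev ball

$$\mathcal B=\Big\{x:\sum_j j^{\tau-1}x_j^2\le1\Big\}.$$

For suitable $B$ it also contains each centered Gaussian law with $\|\operatorname{Cov}(X_{\ge k})\|_{\rm op}\le Dk^{-\tau}$ for all $k$. This is the coverage condition of Anonymous (2026), imposed at every resolution. Indeed, the trace of this covariance is at most $D\tau k^{1-\tau}/(\tau-1)$. A centered Gaussian vector $G$ with covariance $\Sigma$ satisfies $\mathbb Ee^{t\|G\|^2}\le e^{2t\operatorname{tr}\Sigma}$ when $0\le t\|\Sigma\|_{\rm op}\le1/4$. So $B\ge4D\tau/(\tau-1)$ suffices.

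The learner receives $m$ independent copies of $(U,Y)$, where

$$U_j=X_j+\sqrt\nu\,Z_j\quad(1\le j\le d),\qquad d\le\infty,\quad 0<\nu\le1 .$$

The $Z_j$ are independent standard normals, independent of $(X,Y)$. The label lies in a nonzero separable Hilbert space $\mathcal Y$ and satisfies

$$\mathbb E[Y\mid X]=F(X),\qquad \sup_x\|F(x)\|\le1,\qquad \mathbb E[\|Y\|^2\mid X]\le2 . \tag{2}$$

The optimal predictor is $g(U)=\mathbb E[Y\mid U]$. The excess risk of $h$ is

$$\mathcal E(h)=\mathbb E\|h(U)-F(X)\|^2-\mathbb E\|g(U)-F(X)\|^2=\mathbb E\|h(U)-g(U)\|^2 . \tag{3}$$

For $d=\infty$, let $Q_m(\nu)=\inf_{\widehat h}\sup\mathbb E\,\mathcal E(\widehat h)$, with the supremum over all laws satisfying (1)–(2). Define $Q_m^{\rm Lip}(\nu)$ in the same way with $F$ also 1-Lipschitz. Put

$$\rho=\frac{\tau-1}{\tau},\qquad \kappa=\nu^{-1/\tau},\qquad L_m=[\log(m+2)]^{1-\tau}.$$

**Theorem 1 (sample–noise law for the excess risk).** There are $c,C>0$, depending only on $\tau$ and $B$, such that for all $m\ge1$ and $0<\nu\le1$,

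$$c\min\{1,\,e^{c\kappa}m^{-\rho}\}\le Q_m(\nu)\le\min\{1,\,e^{C\kappa}m^{-\rho}\}, \tag{4}$$

$$c\min\{L_m,\,e^{c\kappa}m^{-\rho}\}\le Q_m^{\rm Lip}(\nu)\le C\min\{L_m,\,e^{C\kappa}m^{-\rho}\}. \tag{5}$$

The upper bound in (4) holds with the same constant for every finite $d$. It is attained by a randomized rule that computes each prediction from sample means and matrix decompositions of size polynomial in $m$. The lower bounds already hold for laws on $\mathcal B$ and noiseless scalar labels.

Table 1: Minimax squared excess risk as $m\to\infty$, with $d=\infty$.

| Inputs | Input law | Targets | Risk |
|---|---|---|---|
| Exact (Anonymous, 2026) | Known Gaussian | Scalar Lipschitz | $\asymp(\log m)^{-(\tau+1)}$ |
| Noisy (Theorem 2) | Known Gaussian | Scalar Lipschitz, or all bounded | $m^{-\tau/(\tau+1)+o(1)}$ |
| Noisy (Theorem 1) | Unknown in $\mathcal M$ | Lipschitz, or all bounded | $\asymp m^{-(\tau-1)/\tau}$ |
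| Noisy, no labels (Corollary 4) | Unknown on $\mathcal B$ | The input itself | $\asymp m^{-(\tau-1)/\tau}$ |

## 4 Proof overview

The upper bound has three steps. The first two give the rate in $m$, and the third gives the dependence on $\nu$.

### 4.1 Reduction to Hermite moments

Scale the noise to unit variance. The law of $U$ has a density $p$ with respect to pure noise, and $g=q/p$ for a corresponding vector-valued density $q$. The Hermite coefficients of $q$ are the moments $\mathbb E[F(X)X^\alpha]/\sqrt{\alpha!}$, and each has an unbiased sample estimate. Hypercontractivity bounds the excess risk by a weighted sum of coefficient errors. No pointwise lower bound on $p$ is needed.

### 4.2 Upper bound via partitions and low rank

Split the coordinates into dyadic blocks, block $\ell$ having size about $2^\ell$. A monomial determines an integer partition, whose parts are the blocks of its factors. A partition of $w$ carries roughly $2^w$ coefficients, with squared mass up to roughly $2^{-(\tau-1)w}$. Balancing bias and variance for one partition gives $m^{-\rho}$.

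The obstacle is the number of partitions. For each fixed $r$ there are order $w^{r-1}$ partitions of $w$ into $r$ parts. A suitable point of $\mathcal B$ saturates any one of them. A fixed truncation must pay for all of them, and so loses more than any power of $\log m$ in estimating $p$.

We use the fact that the moments are averages of simple tensors. Dealing the parts alternately into two groups turns the coefficients into a matrix of small nuclear norm. Rank truncation then gains a factor $2^{-\bar w/12}$, where $\bar w$ is the sum of all parts except the largest. This gain makes the sum over partitions converge.

### 4.3 Dependence on the noise

Applied directly, this method has a constant of size $\exp(C/\nu)$ even on $\mathcal B$. We therefore condition on a noisier copy of the first $O(\kappa)$ readings. The conditional problem has the same form, and its signal has energy only $O(\kappa)$. Rejection sampling simulates it at a cost of $e^{O(\kappa)}$ in sample size.

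### 4.4 Lower bound via codes

The ball $\mathcal B$ contains $e^{c\kappa}$ points that the sensors can distinguish. Random signs on these points are hard to learn when $m$ is smaller than their number. For larger $m$, we attach an unknown high-frequency vector to each point. The optimal predictor depends on all these vectors, and each is seen in only a fraction $e^{-c\kappa}$ of the sample.

## 5 Known laws and the capacity threshold

### 5.1 Regression with a known input law

Write $Q_m(\nu;\mu)$ and $Q_m^{\rm Lip}(\nu;\mu)$ for the minimax risks when the law $\mu$ of $X$ is fixed and known.

**Theorem 2 (known-law exponent).** For every $\delta>0$ there is $C=C(\tau,B,\delta)$ with

$$\sup_{\mu\in\mathcal M}Q_m(\nu;\mu)\le e^{C\kappa}m^{-\tau/(\tau+1)+\delta}.$$

Suppose $\mu$ has independent centered Gaussian coordinates with variances $\lambda_j\asymp j^{-\tau}$. Then, for fixed $\nu$, both $Q_m(\nu;\mu)$ and $Q_m^{\rm Lip}(\nu;\mu)$ equal $m^{-\tau/(\tau+1)+o(1)}$.

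Thus the Gaussian laws of Anonymous (2026) have the worst exponent among known laws in $\mathcal M$.

### 5.2 The onset of learning

Under the Sobolev constraint, the Shannon capacity of the sensors is

$$\operatorname{Cap}(\nu)=\max\Big\{\tfrac12\sum_j\log(1+P_j/\nu):P_j\ge0,\ \sum_jj^{\tau-1}P_j\le1\Big\}\sim\frac{\tau-1}{2}\,(\rho\nu)^{-1/\tau}$$

as $\nu\to0$. Let $Q_m^{\mathcal B}(\nu)$ be the minimax excess risk for an unknown law on $\mathcal B$ and labels in $[-1,1]$.

**Theorem 3 (capacity threshold).** Fix $0<\delta<1$ and let $\nu\to0$. If $\log m\le(1-\delta)\operatorname{Cap}(\nu)$, then $Q_m^{\mathcal B}(\nu)\to1$. If $\log m\ge(1+\delta)\operatorname{Cap}(\nu)$, then $Q_m^{\mathcal B}(\nu)\to0$.

## 6 Learning without labels or tuning

The first consequence solves the empirical Bayes problem of Robbins (1956), at the level of rates, for the white noise model on a Sobolev ball.

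**Corollary 4 (denoising without labels).** Let $d=\infty$, let the law of $X$ be unknown and supported on $\mathcal B$, and observe only $U_1,\dots,U_m$. The minimax value of $\mathbb E\|\widehat h(U)-\mathbb E[X\mid U]\|^2$ lies between $c(\nu/m)^\rho$ and $e^{C\kappa}m^{-\rho}$.

**Corollary 5 (adaptation).** One estimator, which uses $\nu$ but neither $\tau$ nor $B$, has expected excess risk at most $e^{C(\tau,B)\kappa}m^{-\rho}$ for all $\tau>1$ and $B\ge1$.

### 6.1 Example: cell-average sensors

Anonymous (2026, Section 6.3) verifies coverage with $\tau=2$ for cell averages of elliptic Gaussian curves. These laws therefore satisfy (1) in the Haar basis. Take $d$ cells, with $d$ a power of two, and independent Gaussian errors of variance $\sigma^2\le d$ in the raw averages. Then $\nu=\sigma^2/d$. Every bounded target is learned with excess risk at most $\exp(C\sqrt d/\sigma)\,m^{-1/2}$.

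### 6.2 Example: nonlinear inverse problems

Since $F$ is arbitrary, $X$ may be the output of an unknown forward map and $Y$ its hidden argument. For instance, let $Y$ be a random coefficient on $(0,1)^D$ with values in $[1/2,1]$, viewed in $L^2$. Let $X$ solve $-\nabla\cdot(Y\nabla X)=1$ with zero boundary values.

The energy estimate places $X$ in a fixed ball of $H_0^1$. Hence (1) holds in the sine basis with $\tau=1+2/D$. For every prior, the posterior mean of $Y$ is learned from noisy training pairs with squared error $O(m^{-2/(D+2)})$. No stability estimate for the inverse map is needed.

## 7 Conclusion

With white sensor noise, the exponential cost of learning from functions depends on the instrument alone. After it is paid, arbitrary bounded operators are learned, relative to the sensor optimum, as fast as a single curve.

Some tail condition is necessary: with second moments alone, the rate is again at best logarithmic (Appendix C.4). Our constants are large, and the proof needs a white Gaussian noise component. Other noise laws remain open, as does the sharp constant in the exponent when $\log(1/\varepsilon)$ is comparable to $\kappa$.

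## A The local estimator

Throughout the appendices, $\beta=\tau-1$.

In the *local experiment* we observe $m$ copies of $(V,Y)$, where $V=W+Z$. Here $W$ is random in $\ell^2$, and $Z$ is a standard normal sequence independent of $(W,Y)$. Condition (2) holds with $W$ in place of $X$.

Fix an integer $k\ge1$ and define blocks of coordinates by

$$I_{10}=\{1,\dots,k\},\qquad I_\ell=\{k_\ell+1,\dots,2k_\ell\},\quad k_\ell=2^{\ell-11}k\quad(\ell\ge11).$$

Then $|I_\ell|\le2^{\ell-10}k$. Starting at 10 leaves room for hypercontractive constants. Put

$$T=\sup_{\ell\ge10}2^{\beta\ell}\|W_{I_\ell}\|^2 .$$

The symbol $\Lambda$ denotes a quantity $e^{Ck}\,\mathbb Ee^{CT}$, where $C$ depends only on $\tau$ and may change between lines. By Jensen's inequality, a product of two such quantities is bounded by a third. We may assume that all those used are finite.

**Proposition A.1.** There is an estimator, depending only on $k$ and $\tau$, with expected excess risk at most $\Lambda(1+m)^{-\rho}$ in the local experiment, for all $m\ge0$.

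For $m\le1$ we return zero. Assume $m\ge2$ from now on.

### A.1 From prediction to Hermite coefficients

Let $\gamma$ be the law of $Z$, and let $H_\alpha$ be the orthonormal Hermite products. For $x\in\ell^2$, the density of $x+Z$ with respect to $\gamma$ is

$$L_x(v)=e^{\langle x,v\rangle-\|x\|^2/2}=\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}H_\alpha(v).$$

Set $p=\mathbb EL_W$ and $q=\mathbb E[F(W)L_W]$. Then $V$ has density $p$, the optimal predictor is $g=q/p$, and

$$q_\alpha=\mathbb E[F(W)W^\alpha]/\sqrt{\alpha!}=\mathbb E[YH_\alpha(V)].$$

Jensen's inequality gives $p^{\pm2}\le\mathbb EL_W^{\pm2}$. Since $\|W\|^2\le CT$, we get $\int p^{\pm2}d\gamma\le\mathbb Ee^{3\|W\|^2}\le\Lambda$.

Hypercontractivity (Nelson, 1973) states that $\|u\|_{L^4(\gamma)}^2\le\sum_\alpha3^{|\alpha|}u_\alpha^2$ for scalar $u=\sum u_\alpha H_\alpha$. Apply Cauchy–Schwarz and then this inequality to each output coordinate. For $\mathcal Y$-valued $u$ we obtain

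$$\int\|u\|^2p^{\pm1}\,d\gamma\le\Lambda\sum_\alpha3^{|\alpha|}\|u_\alpha\|^2 . \tag{A.1}$$

Given estimates $\widehat p$ and $\widehat q$, let $\widehat g$ be the projection of $\widehat q/\widehat p$ onto the unit ball, and zero where $\widehat p\le0$. Then

$$\|\widehat g-g\|\le4\big(\|\widehat q-q\|+|\widehat p-p|\big)/p .$$

If $\widehat p\ge p/2$, this follows from $\widehat q/\widehat p-g=\{\widehat q-q-g(\widehat p-p)\}/\widehat p$. Otherwise the right side is at least 2. By (A.1),

$$\mathcal E(\widehat g)\le\Lambda\sum_\alpha3^{|\alpha|}\big(\|\widehat q_\alpha-q_\alpha\|^2+|\widehat p_\alpha-p_\alpha|^2\big). \tag{A.2}$$

We construct $\widehat q$ with

$$\sum_\alpha6^{|\alpha|}\,\mathbb E\|\widehat q_\alpha-q_\alpha\|^2\le\Lambda m^{-\rho}. \tag{A.3}$$

The same construction with $Y\equiv1$ gives $\widehat p$, and the proposition follows. The extra weight in (A.3) is used for Corollary 4.

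### A.2 Types and their sizes

The *type* of $\alpha$ is $n=(n_\ell)$, where $n_\ell=\sum_{j\in I_\ell}\alpha_j$. We regard it as an integer partition with $n_\ell$ parts equal to $\ell$. Put $|n|=\sum n_\ell$ and $w(n)=\sum\ell n_\ell$. Let $\bar n$ be $n$ with one largest part removed, and let $\bar n=0$ if $n=0$. Abbreviate $w=w(n)$ and $\bar w=w(\bar n)$. For every $\eta>0$,

$$\sum_n2^{-\eta w(n)}=\prod_{\ell\ge10}(1-2^{-\eta\ell})^{-1}<\infty . \tag{A.4}$$

Identify coefficient arrays of type $n$ with the space of symmetric tensors $\Gamma_n=\bigotimes_\ell\operatorname{Sym}^{n_\ell}(\mathbb R^{I_\ell})$. Under this isometry, the array $(x^\alpha/\sqrt{\alpha!})$ becomes

$$\Phi_n(x)=\bigotimes_\ell x_{I_\ell}^{\otimes n_\ell}\big/\sqrt{n_\ell!}\,.$$

The type-$n$ part of $q$ is thus $q_n=\mathbb E[\Phi_n(W)\otimes F(W)]$. Put $r_n^2=\mathbb E\|\Phi_n(W)\|^2$.

**Lemma A.2.** Fix $\eta>0$, and let constants depend on it. For every type $n$ and every $\tilde n\le n$, coordinatewise,

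$$6^{|n|}r_n^2\le\Lambda\,2^{-\beta w+\eta\bar w},\qquad \dim\Gamma_{\tilde n}\le e^{Ck}\,2^{w(\tilde n)-10|\tilde n|+\eta\bar w}. \tag{A.5}$$

*Proof.* The case $n=0$ is trivial. Otherwise use $y^r/r!\le2^{\eta\ell r}\exp(2^{-\eta\ell}y)$ to get

$$6^{|n|}\|\Phi_n(W)\|^2\le2^{-\beta w}\,6T\prod_\ell\frac{(6T)^{\bar n_\ell}}{\bar n_\ell!}\le2^{-\beta w+\eta\bar w}\,6T\exp\Big(6T\sum_\ell2^{-\eta\ell}\Big).$$

Taking expectations proves the first bound.

For the second, let $N(n)=\prod_\ell\binom{k+n_\ell-1}{n_\ell}$, which is nondecreasing in $n$. For integers $t\ge1$ we have $\binom{tk+r-1}{r}\le t^r\binom{k+r-1}{r}$. Hence $\dim\Gamma_{\tilde n}\le2^{w(\tilde n)-10|\tilde n|}N(n)$. Adding one part multiplies $N$ by at most $k$. Also $\binom{k+r-1}{r}y^r\le(1-y)^{-k}$ for $0<y<1$. Therefore

$$N(n)\le kN(\bar n)\le k\,2^{\eta\bar w}\prod_\ell(1-2^{-\eta\ell})^{-k}\le e^{Ck}2^{\eta\bar w}.\qquad\square$$

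List the parts of $n$ in decreasing order. Let $n'$ consist of the second, fourth, and later even-numbered parts, and let $n''=n-n'$. Then

$$w(n'')\ge w(n')\ge\bar w/2 .$$

There is a natural isometric inclusion $\Gamma_n\subset\Gamma_{n'}\otimes\Gamma_{n''}$. Under it, $\Phi_n(x)$ is a multiple of $\Phi_{n'}(x)\otimes\Phi_{n''}(x)$. View $q_n$ as an operator from $\Gamma_{n''}\otimes\mathcal Y$ to $\Gamma_{n'}$. It is an average of rank-one operators, so **its nuclear norm is at most $r_n$**.

Write $D'=\dim\Gamma_{n'}$ and $D''=\dim\Gamma_{n''}$. All parts are at least 10, so $18^{|n'|}\le2^{w(n')/2}$, and likewise for $n''$. With (A.5) this gives

$$18^{|n|}D'D''\le e^{Ck}2^{w+2\eta\bar w},\qquad 18^{|n|}\max\{D',D''\}\le e^{Ck}2^{w-\bar w/4+\eta\bar w}. \tag{A.6}$$

### A.3 Rank truncation using only second moments

Let $H_n(v)\in\Gamma_n$ collect the Hermite products of type $n$. Let $M_1$ and $M_2$ be the averages of $H_n(V_i)\otimes Y_i$ over two disjoint sets of $\lfloor m/2\rfloor$ observations. They are independent and unbiased for $q_n$. Put $\Delta_i=M_i-q_n$.

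For $\phi\in\Gamma_{n'}\otimes\Gamma_{n''}$, conditions (2) and (A.1) give

$$\mathbb E\big[\|Y\|^2\langle H_n(V),\phi\rangle^2\big]\le\Lambda3^{|n|}\|\phi\|^2 .$$

Set $\sigma^2=\Lambda3^{|n|}/m$. For unit vectors $u\in\Gamma_{n'}$ and $v\in\Gamma_{n''}\otimes\mathcal Y$, it follows that

$$\mathbb E\|\Delta_i\|^2\le\sigma^2\dim\Gamma_n,\qquad \mathbb E\|\Delta_i^*u\|^2\le\sigma^2D'',\qquad \mathbb E\|\Delta_iv\|^2\le\sigma^2D' . \tag{A.7}$$

Unmarked norms of operators are Hilbert–Schmidt norms. The first two bounds follow by summing over an orthonormal basis. For the third, write $v=\sum_tv_t\otimes y_t$ with $(y_t)$ orthonormal in $\mathcal Y$. For each basis vector $e$ of $\Gamma_{n'}$, use

$$\langle H_n\otimes Y,e\otimes v\rangle^2\le\|Y\|^2\sum_t\langle H_n,e\otimes v_t\rangle^2 .$$

**Lemma A.3.** Let $R\ge1$ be an integer. Let $P$ project onto the leading $\min\{R^2,D'\}$ left singular vectors of $M_1$. Then

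$$\mathbb E\|PM_2-q_n\|^2\le\frac{3r_n^2}{R}+\sigma^2\Big(\frac{2D'D''}{R}+2RD'+R^2D''\Big).$$

*Proof.* The squared error equals $\|P\Delta_2\|^2+\|(I-P)q_n\|^2$. By independence and (A.7), the first term has mean at most $R^2D''\sigma^2$.

Expand the second term over the right singular vectors $v_i$ of $q_n$, which are deterministic. The indices $i>R$ contribute at most $r_n^2/R$, by the nuclear norm bound. For $i\le R$,

$$\|(I-P)q_nv_i\|^2\le2\|(I-P)M_1\|_{\rm op}^2+2\|\Delta_1v_i\|^2\le2\|M_1\|^2/R^2+2\|\Delta_1v_i\|^2 .$$

Now use $\mathbb E\|M_1\|^2\le r_n^2+\sigma^2D'D''$ and (A.7), and sum over $i\le R$. $\square$

### A.4 The estimator and the sum over types

Put $\delta_0=1/(48\tau)$, $b=\min\{1,\beta\}$ and $\eta=b\delta_0/8$. For a type $n$ let $t=w-\tau^{-1}\log_2m$. Then

$$2^{-\beta w}=m^{-\rho}2^{-\beta t},\qquad 2^w/m=m^{-\rho}2^t .$$

We define $\widehat q_n$ in three cases and bound $e_n=6^{|n|}\mathbb E\|\widehat q_n-q_n\|^2$ in each.

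1. If $t>\delta_0\bar w$, set $\widehat q_n=0$. By (A.5), $e_n\le\Lambda m^{-\rho}2^{\eta\bar w-\beta t}$.

2. If $t<-\delta_0\bar w$, set $\widehat q_n=M_1$. By (A.5) and (A.7), $e_n\le\Lambda m^{-\rho}2^{\eta\bar w+t}$.

3. If $|t|\le\delta_0\bar w$, take $R=\lceil2^{\bar w/12}\rceil$. Let $\widehat q_n$ be the projection of $PM_2$ onto $\Gamma_n\otimes\mathcal Y$. Lemma A.3, (A.5) and (A.6) give
$$e_n\le\Lambda m^{-\rho}\,2^{2\eta\bar w-\bar w/12}\,(2^{-\beta t}+2^t)\le\Lambda m^{-\rho}\,2^{2\eta\bar w-\bar w/16}.$$

In the first two cases $b|t|/2\ge4\eta\bar w$. In the third, $4\eta\bar w+b|t|/2\le\bar w/16$. So in every case

$$e_n\le\Lambda m^{-\rho}\,2^{-2\eta\bar w-b|t|/2}.$$

A nonzero type is determined by $\bar n$ and $t$, and $t$ ranges over a translate of $\mathbb Z$. The sum over $t$ is geometric, and the sum over $\bar n$ converges by (A.4). This proves (A.3) and Proposition A.1. $\square$

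Only types with $w\le2\log_2m$ are estimated. Their number and the dimensions $D',D''$ are polynomial in $m$ and $e^k$. The matrix $M_1M_1^*$, which determines $P$, involves the labels only through their inner products.

## B Localization and the upper bounds

### B.1 Transfer from the local experiment

**Lemma B.1.** Let $0<r<1$ and $C_0\ge1$. Suppose that, for every $k\ge1$ and $m\ge0$, the local experiment has an estimator with expected excess risk at most $e^{C_0k}\,\mathbb Ee^{C_0T}(1+m)^{-r}$. Then, under (1)–(2), there is an estimator with expected excess risk at most $e^{C\kappa}m^{-r}$, where $C=C(\tau,B,r,C_0)$. It needs the input law only if the local estimator does.

*Proof.* If $d<\infty$, replace $X_j$ by zero for $j>d$ and simulate those readings. This preserves (1), (2) and $g$. So assume $d=\infty$, and divide all readings by $\sqrt\nu$, so that $U=X/\sqrt\nu+Z$. Choose

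$$A=C_0\frac{1+r}{1-r},\qquad a=\frac1{4A\,2^{10\beta}},\qquad k=\big\lceil(2^{11\beta}AB/\nu)^{1/\tau}\big\rceil\le C\kappa .$$

*Step 1: conditioning.* Let $\zeta\sim N(0,I_k)$ be independent of everything else. Define

$$S=U_{\le k}+\sqrt a\,\zeta,\qquad V=\Big(\sqrt{\tfrac{1+a}{a}}\,(U_{\le k}-S),\ U_{>k}\Big).$$

The Gaussian vectors $G=Z_{\le k}+\sqrt a\,\zeta$ and $Z'=(\sqrt a\,Z_{\le k}-\zeta)/\sqrt{1+a}$ are independent, and $Z'$ is standard. Direct substitution gives

$$S=X_{\le k}/\sqrt\nu+G,\qquad V=W+(Z',Z_{>k}),\qquad W=\Big(-\sqrt{\tfrac a{1+a}}\,G,\ X_{>k}/\sqrt\nu\Big).$$

The noise $(Z',Z_{>k})$ is independent of $(W,S,Y)$. The pairs $(W,S)$ and $(X,G)$ determine each other, and $G$ is independent of $(X,Y)$. Hence, given $S=s$, the pair $(V,Y)$ follows the local experiment. Its optimal predictor is $\mathbb E[Y\mid U,S]=g(U)$.

*Step 2: the rule.* Given a test input, draw $\zeta$ and compute $s=S$. Accept training pair $i$ with probability $\exp(-\|U_{i,\le k}-s\|^2/(2a))$, independently. By Bayes' formula, given their number $m_s$, the accepted pairs are independent with the law of $(U,Y)$ given $S=s$. Transform them to $(V_i,Y_i)$, run the local estimator, and evaluate it at the test value $V$. Averaging over the internal randomness gives a deterministic predictor with no larger risk.

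Let $f$ be the density of $S$. Then $m_s$ is binomial with success probability $\pi_s=(2\pi a)^{k/2}f(s)$. Thus $\mathbb E(1+m_s)^{-1}\le(m\pi_s)^{-1}$. By Jensen's and Hölder's inequalities, the risk is at most

$$e^{Ck}m^{-r}\,\mathbb E\big[e^{C_0T}f(S)^{-r}\big]\le e^{Ck}m^{-r}\big(\mathbb Ee^{AT}\big)^{\frac{1-r}{1+r}}\Big(\int f^{(1-r)/2}\Big)^{\frac{2r}{1+r}}. \tag{B.1}$$

*Step 3: the signal.* Put $\Xi_i=i^\tau\|X_{\ge i}\|^2/B$, so $\mathbb Ee^{\Xi_i}\le e^i$. The first block of $W$ is $N(0,aI_k)$. So $A2^{10\beta}\|W_{I_{10}}\|^2$ is distributed as $\chi_k^2/4$. For $\ell\ge11$, the choice of $k$ gives

$$A2^{\beta\ell}\|W_{I_\ell}\|^2\le(k/k_\ell)\,\Xi_{k_\ell}\le2k+(\Xi_{k_\ell}-2k_\ell)_+ .$$

Therefore

$$\mathbb Ee^{AT}\le2^{k/2}+e^{2k}\Big(1+\sum_{\ell\ge11}e^{-k_\ell}\Big)\le3e^{2k}.$$

*Step 4: the spread of $S$.* Let

$$\psi(s)=\frac1{8(\tau+1)}\sum_{j\le k}(j/k)^{\tau+1}s_j^2 .$$

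We have $j^{\tau+1}\le(\tau+1)\sum_{i\le j}i^\tau$ and $\nu k^\tau\ge B$. Hence

$$\psi(S)\le\frac1k\sum_{i\le k}\Xi_i+\frac{\|G\|^2}{8}.$$

By convexity, independence and $a\le1$, we get $\mathbb Ee^{\psi(S)}\le e^k2^{k/2}$. With $\epsilon=(1-r)/2$, Hölder's inequality gives

$$\int f^\epsilon\le\Big(\int fe^\psi\Big)^\epsilon\Big(\int e^{-\epsilon\psi/(1-\epsilon)}\Big)^{1-\epsilon}\le e^{Ck}.$$

The last integral is Gaussian, and we used $\prod_{j\le k}(k/j)\le e^k$. Substituting Steps 3–4 into (B.1) proves the lemma. $\square$

### B.2 Completion of the upper bounds in Theorem 1

Proposition A.1 and Lemma B.1 give the bound $e^{C\kappa}m^{-\rho}$. The zero predictor gives the bound 1. When $m\le e^k$ the zero predictor satisfies both bounds, after enlarging $C$. When $m>e^k$, all matrix sizes are polynomial in $m$. This proves the upper bound in (4).

Now let $F$ be 1-Lipschitz, and put $\kappa'=\rho\log m/(2C)$. If $\kappa'<1$, then $m$ is bounded and the bound $O(L_m)$ is trivial. If $\kappa'>\kappa$, then (4) gives $m^{-\rho/2}=O(L_m)$.

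Otherwise add independent noise to all readings, raising the variance to $\nu'=(\kappa')^{-\tau}$. Apply the estimator to the new readings $U'$. For $j=\lceil\kappa'\rceil$, Jensen's inequality and (1) give

$$\mathbb E\|F(U'_{<j},0)-F(X)\|^2\le(j-1)\nu'+Bj^{1-\tau}\le(1+B)(\kappa')^{1-\tau}.$$

This bounds the optimal total error at noise level $\nu'$. The estimator exceeds that optimum by at most $m^{-\rho/2}$. Its excess risk at level $\nu$ is at most its total error, which is $O(L_m)$. This proves the upper bound in (5). $\square$

## C Lower bounds

We use two standard facts (see Tsybakov, 2009, Chapter 2).

*Packing.* A Hamming ball of radius $N/4$ occupies at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. So a subset of density $\delta$ contains at least $\delta e^{N/8}$ points at mutual distance at least $N/4$.

*Fano's inequality.* Suppose $M$ parameters are $2s$-separated in a metric, and their data laws have pairwise Kullback–Leibler divergence at most $I$. Then the minimax squared error is at least $s^2\{1-(I+\log2)/\log M\}$.

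### C.1 A code and random signs

For $k\ge1$, take $J=\lceil e^{k/8}\rceil$ packed sign vectors of length $k$. Multiply them by $(k+1)^{-\tau/2}/2$ and place them in coordinates $2,\dots,k+1$. The resulting points $z_i$ satisfy

$$\sum_jj^\beta z_{ij}^2\le\tfrac14,\qquad \|z_i-z_{i'}\|^2\ge\Delta^2:=\tfrac k4(k+1)^{-\tau}\quad(i\ne i').$$

Call $k$ *admissible* if $k+1\le200^{-1/\tau}\kappa$. Nearest-neighbor decoding from those readings then has error probability

$$p_e\le(J-1)e^{-\Delta^2/(8\nu)}\le e^{-6k}\le1/100 .$$

We also admit $k=0$, with $J=1$, $z_1=0$ and $p_e=0$.

Let $X=z_I$ with $I$ uniform, and let $Y=F(X)=a\sigma_I$ with independent fair signs $\sigma_i$. With probability at least $1-m/J$, the test index is absent from training. Its sign is then independent of everything observed. Decoding shows that the optimal total error is at most $4a^2p_e$. So every learner has average excess risk at least

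$$a^2(1-m/J-4p_e). \tag{C.1}$$

Suppose $k=\lceil8\log(2m)\rceil$ is admissible. Taking $a=1$ gives $Q_m\ge1/4$. For $a=\Delta/2$, the values extend to a 1-Lipschitz function bounded by one. This gives $Q_m^{\rm Lip}\ge cL_m$.

### C.2 Hidden high-frequency vectors

Fix an admissible $k$ and a small $c_1=c_1(\tau)\le\min\{2^{-\tau},1/64\}$. Set

$$K=\Big\lceil\max\big\{32\nu^{-1/\beta},\,(m/(J\nu))^{1/\tau}\big\}\Big\rceil,\qquad \epsilon^2=c_1K^{-\beta}/\nu\le c_1 .$$

Note that $K\ge k+1$. For $i\le J$, let $\theta_i$ have entries $\pm\epsilon/\sqrt K$ in coordinates $K+1,\dots,2K$ and vanish elsewhere. With $I$ uniform and $\omega$ an independent fair sign, put

$$X=z_I+\omega\sqrt\nu\,(e_1/2+\theta_I),\qquad Y=X_1 .$$

Then $X\in\mathcal B$. The target is the first coordinate clipped to $[-1,1]$, which is 1-Lipschitz.

*The optimal predictor.* Write $u=U/\sqrt\nu$ and $\xi_i=\langle\theta_i,u\rangle$. Let $\pi_i$ be the posterior probability of $I=i$ given readings $2,\dots,k+1$. Bayes' formula gives

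$$g_\theta=\frac{\sqrt\nu}{2}\,\frac{t+\phi_\theta}{1+t\phi_\theta},\qquad t=\tanh(u_1/2),\qquad \phi_\theta=\frac{\sum_i\pi_i\sinh\xi_i}{\sum_i\pi_i\cosh\xi_i}.$$

Let $\mathbb Q$ give $I$ and readings $2,\dots,k+1$ their true joint law, and make all other $u_j$ independent standard normals. It does not depend on $\theta$. The density of the true law of $u$ with respect to its law under $\mathbb Q$ is

$$e^{-1/8-\epsilon^2/2}\sum_i\pi_i\cosh(u_1/2+\xi_i)\ge\tfrac12 .$$

We may assume $|h|\le\sqrt\nu/2$. If $|u_1|\le1$, then $|t|\le1/2$, and $y\mapsto(y-t)/(1-ty)$ is 3-Lipschitz on $[-1,1]$. This map sends $2g_\theta/\sqrt\nu$ to $\phi_\theta$. Let $\tilde h$ be the image of $2h/\sqrt\nu$. Then

$$\mathcal E(h)\ge c\,\nu\,\|\tilde h-\phi_\theta\|_*^2, \tag{C.2}$$

where $\|\cdot\|_*$ is the $L^2$ norm under $\mathbb Q$ conditioned on $|u_1|\le1$.

*Separation.* The denominator of $\phi_\theta$ is at least one, so

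$$\Big|\phi_\theta-\sum_i\pi_i\xi_i\Big|\le\Big(\sum_i\pi_i|\sinh\xi_i|\Big)\sum_i\pi_i(\cosh\xi_i-1)+\sum_i\pi_i|\sinh\xi_i-\xi_i| .$$

Given the weights $\pi_i$, each $\xi_i$ is $N(0,\epsilon^2)$ under $\mathbb Q$. By Hölder's and Minkowski's inequalities, the right side has norm at most $C\epsilon^3$. The posterior mean $\sum\pi_i\theta_i$ estimates $\theta_I$ at least as well as decoding does. Therefore

$$\|\phi_\theta-\xi_I\|_*\le C\epsilon^3+2\epsilon\sqrt{p_e}\le\epsilon/4$$

for small $c_1$.

Choose at least $e^{JK/8}$ arrays $\theta$ that differ pairwise in at least a quarter of their signs. For two of them,

$$\|\langle\theta_I-\theta'_I,u\rangle\|_*^2=J^{-1}\sum_i\|\theta_i-\theta_i'\|^2\ge\epsilon^2 .$$

Hence $\|\phi_\theta-\phi_{\theta'}\|_*\ge\epsilon/2$.

*Information.* Reveal $I$ and $\omega$ in every training pair. The divergence between two data laws is then at most $2m\epsilon^2\le JK/32$. Since $JK\ge32$, Fano's inequality and (C.2) give

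$$Q_m\ge Q_m^{\rm Lip}\ge c\,\nu\epsilon^2\ge c\min\{\nu,\,(J\nu/m)^\rho\}. \tag{C.3}$$

### C.3 Completion of Theorem 1

If $\lceil8\log(2m)\rceil$ is admissible, Appendix C.1 gives both lower bounds. Otherwise $m\ge ce^{c\kappa}$. Use (C.3) with the largest admissible $k$, for which $J\ge ce^{c\kappa}$. Since $\nu=\kappa^{-\tau}$, both entries of the minimum are at least $c'e^{c'\kappa}m^{-\rho}$ for some $c'>0$. $\square$

### C.4 Second moments do not suffice

Take $k=\lceil8\log(2m)\rceil$ and $p_0=(k+1)^{-\tau}/200$. Let $X=p_0^{-1/2}z_I$ with probability $p_0$, and $X=0$ otherwise. Then $\mathbb E\sum_jj^\beta X_j^2\le1$. All $J+1$ support points are $\Delta/\sqrt{p_0}$-separated, so decoding fails with probability at most $2e^{-6k}$. Put random signs on the nonzero points. The argument for (C.1) gives excess risk at least $p_0/2-8e^{-6k}$, which has order $(\log m)^{-\tau}$.

## D Known input laws

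### D.1 Upper bound

Consider the local experiment with a known law. Fix $0<\eta<\beta/2$, and let constants depend on it. The operator $\mathsf Tf=\mathbb E[f(W)\mid V]$ has kernel $L_x(v)/p(v)$ with respect to the product of the two marginal laws.

Truncate $L_x$ to the types with $w\le M$. By (A.4) and (A.5), the resulting operator has rank at most $N=\lceil e^{Ck}2^{(1+2\eta)M}\rceil$. By (A.1), its squared Hilbert–Schmidt distance from $\mathsf T$ is at most

$$\Lambda\sum_{w(n)>M}3^{|n|}r_n^2\le\Lambda2^{-(\beta-2\eta)M}.$$

This bounds the sum of the squared singular values of $\mathsf T$ beyond index $N$. So the squared singular value of index $2N$ is at most $\Lambda2^{-\tau M}$.

Expand $g=\mathsf TF$ in the left singular functions, and estimate the first $2N$ coefficients by sample means. By (2), the expected excess risk is at most $\Lambda2^{-\tau M}+4N/m$. Taking $2^M=m^{1/(\tau+1+2\eta)}$ gives $\Lambda m^{-\tau/(\tau+1+2\eta)}$. Lemma B.1, with $\eta$ small, proves the upper bound in Theorem 2.

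### D.2 Gaussian lower bound

Fix $\nu$ and an integer $r\ge1$. Constants may depend on both and on $\mu$. Let $K=\lceil m^{1/((\tau+1)r)}\rceil$ and $N=\binom Kr$, with $m$ large. Index signs $\sigma_A$ by the $r$-element subsets of $\{K+1,\dots,2K\}$, and put

$$P_\sigma(y)=N^{-1/2}\sum_A\sigma_A\prod_{j\in A}y_j .$$

Hoeffding's inequality and a union bound over vertices show that, for at least half of all $\sigma$, we have $|P_\sigma|\le2\sqrt K$ on $[-1,1]^K$. By multilinearity, each partial derivative obeys the same bound. For these $\sigma$, and $a=cK^{-1-\tau/2}$, the function

$$F_\sigma(x)=aP_\sigma\big((\sin(x_j/\sqrt{\lambda_j}))_j\big)$$

is 1-Lipschitz and bounded by $1/2$. Let $Y\in\{\pm1\}$ have conditional mean $F_\sigma(X)$.

By independence, $g_\sigma=aP_\sigma((\psi_j)_j)$, where $\psi_j=\mathbb E[\sin(X_j/\sqrt{\lambda_j})\mid U_j]$. The $\psi_j$ are independent and centered. Conditioning multiplies the $i$th squared Hermite coefficient by $\{\lambda_j/(\lambda_j+\nu)\}^i$, and the first coefficient of the sine is $e^{-1/2}$. Thus $\mathbb E\psi_j^2\asymp K^{-\tau}$.

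Choose at least $e^{N/8}/2$ of these sign arrays at mutual Hamming distance at least $N/4$. For any two, $\mathbb E(g_\sigma-g_{\sigma'})^2\asymp a^2K^{-\tau r}$. The law of $U$ is common to all of them, and $|g_\sigma|\le1/2$. So the divergence between data laws is at most $Cma^2K^{-\tau r}=o(N)$.

Fano's inequality gives $Q_m^{\rm Lip}(\nu;\mu)\ge cK^{-\tau r-\tau-2}$. Since $r$ is arbitrary, Theorem 2 follows. $\square$

## E The capacity threshold

Write $\mathsf C=\operatorname{Cap}(\nu)$. The optimal powers are $P_j=\nu((K/j)^\beta-1)_+$, where the real number $K$ solves $\nu\sum_j(K^\beta-j^\beta)_+=1$. Riemann sums give $K\sim(\rho\nu)^{-1/\tau}$ and $\mathsf C\sim\beta K/2$.

### E.1 Below capacity

Let $\eta=\delta/3$. Draw $J=\lceil e^{(1-2\eta)\mathsf C}\rceil$ independent codewords with independent $N(0,(1-\eta)P_j)$ coordinates. For each, $\sum j^\beta x_j^2$ has mean $1-\eta$ and variance at most $2\nu K^\beta=o(1)$. So it lies in $\mathcal B$ with probability $1-o(1)$.

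The information density $\iota$ between a codeword and its readings has mean at least $(1-\eta)\mathsf C$, by concavity, and variance at most $K$. Shannon's (1957) random coding bound states that the expected decoding error is at most $\mathbb P(\iota\le\log J+t)+e^{-t}$ for every $t>0$. With $t=\eta\mathsf C/2$ this is $o(1)$.

Replace codewords outside $\mathcal B$ by zero. We obtain a code in $\mathcal B$ with $p_e=o(1)$. Discard its $o(J)$ zero words, so that the remaining words are distinct. Since $m=o(J)$, the bound (C.1) with $a=1$ tends to one. The zero predictor shows $Q_m^{\mathcal B}\le1$.

### E.2 Above capacity

Let $\mathbb Q=\bigotimes_jN(0,\nu+P_j)$, and let $\ell_x$ be the density of $x+\sqrt\nu Z$ with respect to $\mathbb Q$. We have $(\nu+P_j)^{-1}\le j^\beta/(\nu K^\beta)$, with equality when $P_j>0$. For $x\in\mathcal B$ and $U=x+\sqrt\nu Z$, it follows that

$$\mathbb E\log\ell_x(U)=\mathsf C+\frac12\sum_j\frac{x_j^2-P_j}{\nu+P_j}\le\mathsf C,\qquad \operatorname{Var}\log\ell_x(U)\le\frac K2+\sum_j\frac{x_j^2}{\nu+P_j}=O(K).$$

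Put $p=\mathbb E\ell_X$ and $q=\mathbb E[F(X)\ell_X]$. Let $\bar p$ and $\bar q$ be the corresponding averages over $M=\lceil e^{(1+\delta/2)\mathsf C}\rceil$ independent copies $x_i$ of $X$. Split $\ell_x$ according to whether it exceeds $D=e^{(1+\delta/4)\mathsf C}$. Chebyshev's inequality controls the large part, and a variance bound controls the small part:

$$\mathbb E\int(|\bar p-p|+|\bar q-q|)\,d\mathbb Q\le O(1/K)+2\sqrt{D/M}=o(1).$$

This is uniform in the law and in $F$. Fix a realization with error $o(1)$.

Move each $x_i$ to a fixed $\nu$-net of $\mathcal B$. Round each $F(x_i)$ toward zero to a multiple of $\nu$. The error increases by $O(\sqrt\nu)$. Truncation and coordinate rounding provide a net whose log-cardinality is polynomial in $1/\nu$.

The ratio $\bar g=\bar q/\bar p$ lies in $[-1,1]$ and satisfies $|\bar g-g|\,p\le|\bar q-q|+|\bar p-p|$. Hence $\mathcal E(\bar g)=o(1)$. All such ratios belong to one finite set $\mathcal D$, with $\log|\mathcal D|\le M\operatorname{poly}(1/\nu)=o(m)$. By Hoeffding's inequality, least squares over $\mathcal D$ has expected excess risk at most

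$$o(1)+C\sqrt{\log(2|\mathcal D|)/m}=o(1).$$

This proves Theorem 3. $\square$

## F Proofs of the corollaries

### F.1 Denoising without labels

Take $Y=X$, which satisfies (2) on $\mathcal B$. In Lemma B.1, given $S=s$, we have $X=x_s+\mathsf AW$. The vector $x_s=\sqrt\nu\,(s,0)$ and the diagonal operator $\mathsf A$ are known, and $\|\mathsf A\|_{\rm op}^2\le2/a$. Since $\|X\|\le1$, also $\|x_s\|^2\le\Lambda/a$, where $\Lambda$ refers to the conditional law.

The identity $\nabla L_x=xL_x$ gives $q=x_sp+\mathsf A\nabla p$, which is Tweedie's formula. Set $\widehat q=x_s\widehat p+\mathsf A\nabla\widehat p$. This uses no labels. From $\partial_jH_\alpha=\sqrt{\alpha_j}H_{\alpha-e_j}$ we get

$$\sum_\alpha3^{|\alpha|}\|(\nabla u)_\alpha\|^2=\sum_\alpha3^{|\alpha|-1}|\alpha|\,u_\alpha^2\le\sum_\alpha6^{|\alpha|}u_\alpha^2 .$$

Apply this to $u=\widehat p-p$. By (A.2) and (A.3), the local risk is at most $a^{-1}\Lambda(1+m)^{-\rho}$. The constants in $\Lambda$ do not depend on $a$. So the proof of Lemma B.1 applies, with the extra constant factor $a^{-1}$.

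For the lower bound, restrict to point masses at $x\in\mathcal B$. The task is then to estimate $x$ from $m+1$ noisy copies. The minimax risk over this ellipsoid at noise variance $v\le1$ has order $v^\rho$ (Tsybakov, 2009, Chapter 3). Take $v=\nu/(m+1)$. $\square$

### F.2 Adaptation

We may assume that $m$ exceeds a constant depending on $\tau$ and $B$. Let $M=\lceil\log m\rceil$. On half of the sample, fit the averaged estimator for each $\tau'\in\{1+i/M:1\le i\le M^2\}$ and $B'\in\{1,\dots,M\}$.

The grid contains a pair with $\tau-1/M\le\tau'\le\tau$ and $B'=\lceil B\rceil$. Condition (1) holds for that pair. The constants in Appendices A–B are locally bounded in $\tau>1$. So this candidate has expected excess risk at most $e^{C\kappa}m^{-\rho}$.

Select a candidate by least squares on the other half. Conditionally on the fitted candidates $h_j$, the variable $\|h_j(U)-Y\|^2-\|g(U)-Y\|^2$ has mean $\mathcal E_j=\mathcal E(h_j)$. By (2), its second moment is at most $24\mathcal E_j$.

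Let $\Delta$ be the maximum over $j$ of the absolute deviation of its sample mean, divided by $\sqrt{\mathcal E_j}$, with $0/0=0$. Then $\mathbb E\Delta^2\le CM^3/m$. The selected index $\widehat\jmath$ satisfies, for every $j$,

$$\mathcal E_{\widehat\jmath}\le\mathcal E_j+\Delta\big(\sqrt{\mathcal E_j}+\sqrt{\mathcal E_{\widehat\jmath}}\big),\qquad\text{hence}\qquad \mathcal E_{\widehat\jmath}\le3\mathcal E_j+2\Delta^2 .$$

Since $M^3/m\le Cm^{-\rho}$, Corollary 5 follows. $\square$
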